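# Heterogeneous Effects of Endogenous Treatments under Arbitrary Equilibrium Selection in a Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments are chosen in a network game of incomplete information, marginal exposure effects (MEEs) are identified through the equilibrium propensity score, under the assumption that the equilibrium is unique. Without uniqueness, each node has a latent score that in general cannot be estimated. We show that the MEEs are nonetheless nonparametrically identified from one network, and so are the best-response function and the distribution of the latent scores. The result holds on every network of bounded degree, for interactions of any strength and any equilibrium selection, with an instrument of arbitrarily small range. Identification comes from the endogeneity itself: under monotone selection on unobservables and independent outcome noise, outcomes measure the equilibrium that was played. Without endogeneity, even the logit game can be unidentified. We construct a uniformly consistent nonparametric estimator. In the linear-logit model with unknown noise distributions, we derive moment equalities that hold exactly in every equilibrium and prove that they yield root-$n$ inference.

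## 1 Introduction

Chen and Sasaki (2025, hereafter CS) extend the marginal treatment effect of Heckman and Vytlacil (2005) to a single large network. Nodes select into treatment in a Bayesian game, and outcomes depend on own and neighbors' treatments. Related treatment models appear in Jackson, Lin and Yu (2020), Kim (2020), and Lin and Vella (2021). The analysis of CS rests on a contraction condition, as in Lee, Li and Lin (2014) and Xu (2018): the logit peer effect must satisfy $|\lambda|<4$. The equilibrium is then unique, and the propensity score is a function of observables.

This condition excludes coordination and tipping, which are leading reasons to study peer effects. It is also hard to remove. With strong interactions, different parts of a network can settle on different equilibria for reasons the econometrician does not see. The scores become $n$ incidental parameters. Averaging over neighbors does not recover them when degrees are bounded, so local instrumental variables have no score on which to condition.

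We show that uniqueness can be dropped with nothing assumed about equilibrium selection. A node is treated when its resistance $V_i$ is below its score $P_i$. If outcomes depend on $V_i$, then the distribution of the outcome records where $V_i$ was truncated, so each outcome is a noisy measurement of one score. Neither the noise distribution nor the measurement scale is known, and no score is measured twice. However, in every equilibrium each score is an exact function of the neighboring scores and the covariates. This restriction turns out to determine both the noise and the scale.

There are three main results.

1. The MEEs, the best response, and the local distribution of scores are nonparametrically identified (Theorem 3.1).
2. The MEEs and the best response are consistently estimable from one network, uniformly over networks and selection rules (Theorem 5.1).
3. The linear-logit specification of CS admits root-$n$ inference with the same uniformity (Theorem 5.2). The rank condition for the moment equalities is proved from primitives.

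The main price is a stronger outcome model than that of CS. The noise must be independent of resistance, rather than mean independent, and each response must be strictly monotone in resistance.

To our knowledge, these are the first point-identification results for marginal effects in a single network with unrestricted equilibrium selection. Balat and Han (2023) and Hoshino and Yanagi (2023) allow multiple equilibria in treatment games of complete information, using many independent groups. De Paula and Tang (2012), Xiao (2018), and Aguirregabiria and Mira (2019) handle multiplicity in Bayesian games using many independent plays. Song (2014) allows arbitrary selection in one large game, through inequalities that are tight when reference groups are large. Ellickson and Misra (2012) bring outcome data into static games through a selection correction.

Two techniques are borrowed. Our removal of the noise adapts the complex-zero argument of Gassiat, Le Corff and Lehéricy (2022). That step recovers only the law of an unknown transformation of truncated resistances, and a separate censoring argument is needed to reach the scores. Our moments combine corrected scores (Stefanski, 1989; Nakamura, 1990) with the elimination of latent variables in the spirit of Bonhomme (2012).

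Section 2 gives the model and Section 3 the identification results. Section 4 defines the estimators, Section 5 states their properties, and Section 6 concludes. Proofs are in the appendix.

## 2 Setup

We observe $\{(Y_i,D_i,X_i,Z_i)\}_{i=1}^n$ on one undirected network, treated as nonrandom. Node $i$ has neighbors $N_i^\circ$ and degree $n_i\in\{1,\dots,\Delta\}$, and $N_i=N_i^\circ\cup\{i\}$. The covariate $X_i$ lies in a compact Euclidean set $\mathcal X$, the instrument $Z_i$ lies in $[0,1]$, and $W_i=(X_i',Z_i)'$. Public information is a $\sigma$-field $\mathcal C_n$ that contains every $W_i$ and may contain unobserved signals. The constants $\Delta$ and $K>2$ are arbitrary but fixed.

### 2.1 Outcome Production

**Assumption 2.1 (Outcomes).**

(i) $Y_i=Y_i(T_i)$, where $T_i=(D_i,f(n_i,\sum_{j\in N_i^\circ}D_j))$ takes values in a finite set $\mathcal T$. The function $f$ is known, and $f(k,k)$ does not depend on $k$.

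(ii) $Y_i(t)=m_t(X_i)+\mu_t(V_i)+e_i^{(t)}$, where $m_t$ is continuous and $\mu_t:[0,1]\to\mathbb R$ is continuous and strictly monotone.

(iii) The variables $V_1,\dots,V_n$, the vectors $(e_i^{(t)})_{t\in\mathcal T}$, $i\le n$, and $\mathcal C_n$ are mutually independent. Each $V_i$ is uniform on $[0,1]$, and $e_i^{(t)}$ has a law $G_t$ with mean zero.

Part (i) covers both exposure mappings in CS: the share of treated neighbors and the presence of a treated neighbor. Let $t^*$ be the exposure of a treated node whose neighbors are all treated. Call $t$ *feasible* at a node if some treatment configuration produces it there.

The direction of monotonicity is unknown and may vary with $t$. The laws $G_t$ need no densities, and their characteristic functions may vanish. For $t=(t_1,t_2)$, put $a_t=1-t_1$ and normalize $\mu_t(a_t)=0$. The targets are the marginal exposure response and effect of CS:
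$$MER(t,x,p)=m_t(x)+\mu_t(p),\qquad MEE(t',t,x,p)=MER(t',x,p)-MER(t,x,p).$$
The MEE need not be monotone in $p$.

### 2.2 Treatment Choice

With $\bar P_i=n_i^{-1}\sum_{j\in N_i^\circ}P_j$, Bayesian Nash equilibrium requires
$$D_i=1\{V_i\le P_i\},\qquad P_i=\Gamma(W_i,\bar P_i),\qquad i=1,\dots,n. \tag{2.1}$$
CS take $\Gamma(w,q)=\Lambda(w'\beta+\lambda q)$, where $\Lambda$ is the logistic distribution function. Here $\Gamma$ is unknown.

**Assumption 2.2 (Equilibrium and Instrument).**

(i) $\mathbf P=(P_i)_{i\le n}$ is any $\mathcal C_n$-measurable solution of (2.1).

(ii) $\Gamma$ is continuous, takes values in $[1/K,1-1/K]$, and is $K$-Lipschitz in $q$. Moreover, $|\Gamma(x,z,q)-\Gamma(x,z',q)|\ge|z-z'|/K$.

(iii) Given $\mathbf X$, the vector $\mathbf Z$ has a density bounded by $K^n$.

Selection may depend on all covariates in the network and on sunspots. It may pick unstable equilibria and create dependence at any distance. Parts (ii) and (iii) nevertheless prevent it from concentrating the scores.

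**Lemma 2.1 (Dispersion of the Scores).** *Under Assumption 2.2, the law of $\mathbf P$ given $\mathbf X$ has a density bounded by $K_1^n$, where $K_1=K^2(1+K)$.*

The proof is in Appendix A.2.

## 3 Identification

### 3.1 What One Network Reveals

Let $B_i$ be the subnetwork within distance two of $i$, relabeled so that the root $o$ comes first. There are finitely many such balls. For a generic ball $B$, write $N$ and $N^\circ$ for the neighborhoods of the root, and put
$$U=(B,(W_j)_{j\in B}),\qquad O=(U,(D_j)_{j\in B},(Y_j)_{j\in N}).$$

A *structure* is $S=(\Gamma,(m_t,\mu_t,G_t)_t)$ with the properties above. A *local law* $Q$ is a distribution of $(U,(P_j)_{j\in B})$ with scores in $[1/K,1-1/K]$. Together they determine the law $\Phi(S,Q)$ of $O$.

Let $Q_n$ be the empirical local law obtained by drawing the root uniformly from the $n$ nodes. Lemma 5.1 shows that the data reveal $\Phi(S,Q_n)$, although $Q_n$ need not converge.

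**Definition 3.1.** A pair $(S,Q)$ is *admissible* if, under $Q$:

(i) $P_o=\Gamma(W_o,\bar P_o)$ almost surely;

(ii) $E\sum_{j\in N^\circ}h(n_j,X_j,P_j)\le\Delta\,E\,h(n_o,X_o,P_o)$ for all continuous $h\ge0$;

(iii) $P_o$ has no atoms given $(B,X_o,P_{N^\circ})$, and $\bar P_o$ has no atoms given $X_o$.

Admissibility is not a further assumption. The law $Q_n$ satisfies (i) and (ii) exactly, and Lemma 5.1 supplies (iii) in the limit.

### 3.2 Identification of Both Stages

When $\Pr(T_o=t)>0$, let $\mathcal X_t$ and $\mathcal V_t$ be the supports of $X_o$ and $V_o$ given $T_o=t$.

**Theorem 3.1 (Identification without Uniqueness).** *Let $(S,Q)$ and $(\tilde S,\tilde Q)$ be admissible, with $\Phi(S,Q)=\Phi(\tilde S,\tilde Q)$. For every $t$ with $\Pr(T_o=t)>0$,*
$$\widetilde{MER}(t,\cdot,\cdot)=MER(t,\cdot,\cdot)\ \text{ on }\mathcal X_t\times\mathcal V_t,\qquad \tilde G_t=G_t .$$
*Moreover, $(U,P_N)$ has the same law under $Q$ and $\tilde Q$, and $\tilde\Gamma=\Gamma$ on the support of $(W_o,\bar P_o)$.*

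The proof is in Appendix A.1.

Suppose every exposure is feasible at every node, as in the application of CS. Let $[p^-,p^+]$ be the convex hull of the support of $P_o$. Then $\mathcal V_t=[0,p^+]$ for treated exposures and $\mathcal V_t=[p^-,1]$ for untreated ones. Hence every MEE is identified on $[p^-,p^+]$. The sets $\mathcal V_t$ cannot be enlarged, because values of $\mu_t$ outside them do not affect the data.

### 3.3 The Role of Endogeneity

Treatment data alone cannot give such a result.

**Proposition 3.1.** *Let the network consist of disjoint pairs, with i.i.d. uniform instruments. There are two logit games with different values of $\lambda$, each with a selection rule, that generate the same law of $(\mathbf Z,\mathbf D)$ for every even $n$.*

The proof is in Appendix A.1. If every $\mu_t$ were constant, outcomes would add no information, and the peer effect would be unidentified. Strictly monotone selection on unobservables, however weak, restores identification.

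## 4 Estimation

### 4.1 A Nonparametric Estimator

Let $\mathcal S$ be a set of structures that is compact under uniform convergence of $(\Gamma,m_t,\mu_t)$ and weak convergence of $G_t$. For example, take uniformly bounded and Lipschitz $\Gamma$ and $m_t$, uniformly bi-Lipschitz $\mu_t$, and bounded noise variances. Let $\mathcal P$ be the compact set of pairs $(S,Q)$ with $S\in\mathcal S$ that satisfy Definition 3.1(i)–(ii).

Let $\mathcal A\subset\mathcal P$ consist of the pairs for which
$$Q\big(|P_o-q(B,X_o,P_{N^\circ})|<\eta\ \text{ or }\ |\bar P_o-q'(X_o)|<\eta\big)\le\delta(\eta):=\frac{(\Delta^2+1)\log(4K_1)}{\log(1/(4\Delta\eta))}. \tag{4.1}$$
Here $\eta\in(0,1/(4\Delta))$ is rational, and $q,q'$ range over countable dense sets of continuous functions.

Metrize weak convergence by $d(F,F')=\sum_k2^{-k}|\int f_k\,d(F-F')|$, with convergence-determining continuous functions $|f_k|\le1$. Let $\hat\Phi_n$ be the empirical law of the observed balls $O_1,\dots,O_n$. The estimator is a measurable minimizer
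$$(\hat S,\hat Q)\in\arg\min_{(S,Q)\in\mathcal A}d\big(\hat\Phi_n,\Phi(S,Q)\big). \tag{4.2}$$

### 4.2 Moments That Hold in Every Equilibrium

**Assumption 4.1 (Linear-Logit Specification).**

(i) $\Gamma(w,q)=\Lambda(w'\beta+\lambda q)$ and $MER(t,x,p)=x'\alpha_t+\gamma_tp$, where $x$ includes a constant. The vector $\theta=(\beta,\lambda,(\alpha_t,\gamma_t)_t)$ lies in a compact set on which $\lambda$, each $\gamma_t$, and the coefficient of $Z_i$ are nonzero.

(ii) $E\exp(ue_i^{(t)})\le\bar G(u)$ for all real $u$, where $\bar G$ is a fixed finite function.

(iii) $n^{-1}\sum_iX_iX_i'\,1\{t\text{ is feasible at }i\}\succeq I/K$ for every $t\in\mathcal T$.

The noise laws remain unknown. Under this assumption, $\mathcal S$ is the class in (i)–(ii), and the closed condition (iii) is added to the definition of $\mathcal P$.

Put $R_j=(Y_j-X_j'\alpha_{T_j})/\gamma_{T_j}$, $\varepsilon_t=e^{(t)}/\gamma_t$, and $c_t(u)=1/Ee^{u\varepsilon_t}$. Then $1+uc_{T_j}(u)D_je^{uR_j}$ is an unbiased estimator of $e^{uP_j}$. The logit odds are a product of such exponentials. With $u=\lambda/n_i$, every equilibrium therefore satisfies
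$$E\Big[D_i-(1-D_i)e^{W_i'\beta}\prod_{j\in N_i^\circ}\big(1+uc_{T_j}(u)D_je^{uR_j}\big)\,\Big|\,\mathcal C_n\Big]=0. \tag{4.3}$$
No score appears in (4.3). To guarantee full rank under every selection rule, we use a larger family built in the same way.

Let $\mathcal U=\{0,\lambda,\lambda/2,\dots,\lambda/\Delta\}$ and
$$\mathcal E_M=\operatorname{span}\{v^ke^{uv}:0\le k\le M,\ u\in\mathcal U\},\qquad\mathcal E=\textstyle\bigcup_M\mathcal E_M.$$
With $c_{t,u,l}=c_t^{(l)}(u)$, define a linear map on $\mathcal E$ by
$$\mathcal D_t(v^ke^{uv})=\sum_{l=0}^k\binom kl c_{t,u,l}\,v^{k-l}e^{uv}.$$
Differentiating $E[c_t(u)e^{u(v+\varepsilon_t)}]=e^{uv}$ in $u$ gives $E(\mathcal D_th)(v+\varepsilon_t)=h(v)$ for $h\in\mathcal E$.

For $\Psi(p)=\prod_{j\in N}F_j(p_j)$ with $F_j\in\mathcal E$, define the statistic
$$[\Psi]=\prod_{j\in N}(2D_j-1)(\mathcal D_{T_j}F_j')(R_j),$$
and extend the definition linearly. For a configuration $\mathbf d\in\{0,1\}^B$, let $a_j=1-d_j$ and $\omega_{\mathbf d}=\prod_{k\in B\setminus N}P_k^{d_k}(1-P_k)^{1-d_k}$. Integrating out the noise and then the resistances gives
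$$E\big[1\{D_B=\mathbf d\}[\Psi]\mid\mathcal C_n\big]=\omega_{\mathbf d}\prod_{j\in N}\big(F_j(P_j)-F_j(a_j)\big). \tag{4.4}$$

The *moments of level $M$* are $1\{B=b,D_B=\mathbf d\}[\psi r\pi]$, over all balls $b$ and configurations $\mathbf d$, where:

- $r=p_o-(1-p_o)\exp(W_o'\beta+\lambda\bar p_o)$;
- $\psi=p_o^ke^{up_o}-a_o^ke^{ua_o}$, with $0\le k\le M-1$ and $u\in\mathcal U$;
- $\pi$ is a monomial in $W_o$ of degree at most $M$, times $\prod_{j\in N^\circ}(p_j-a_j)^{k_j}$ with $1\le k_j\le M$.

The function $\psi r\pi$ vanishes at every equilibrium and on every face $p_j=a_j$. By (4.4), each moment has conditional mean zero at each node.

Stack the moments at node $i$ as $g_i(\vartheta)$, and let $\bar g_n$ be their average. The free parameter $\vartheta$ consists of $\theta$ and the finitely many $c_{t,u,l}$ that occur: $l\le M$ for $u\ne0$, and $2\le l\le M-1$ for $u=0$. The values $c_{t,0,0}=1$ and $c_{t,0,1}=0$ are known. With $\check\vartheta$ the value implied by $\hat S$, define
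$$\hat\vartheta\in\arg\min_{\|\vartheta-\check\vartheta\|\le\rho}\|\bar g_n(\vartheta)\|. \tag{4.5}$$

Let $\hat J=\nabla\bar g_n(\hat\vartheta)$ and $\hat J^+=(\hat J'\hat J)^{-1}\hat J'$. Let $\hat\Omega=n^{-1}\sum g_i(\hat\vartheta)g_j(\hat\vartheta)'$, summed over pairs at distance at most four. The variance estimator $\hat\Sigma$ is the $\theta$-block of $\hat J^+\hat\Omega\hat J^{+\prime}$.

## 5 Econometric Theory

Throughout this section, Assumptions 2.1 and 2.2 hold and $S\in\mathcal S$. All limits are uniform over structures, networks, covariate distributions, and selection rules.

### 5.1 Network Properties

**Lemma 5.1.** *The set $\mathcal A$ is compact, and its elements are admissible. The distance from $(S,Q_n)$ to $\mathcal A$ tends to zero in probability, and so does $d(\hat\Phi_n,\Phi(S,Q_n))$.*

The proof is in Appendix A.2.

### 5.2 Asymptotic Properties

Write $E_n$ for integration over $Q_n$ and fresh resistances, with the estimator held fixed.

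**Theorem 5.1 (Nonparametric Consistency).** *The estimator (4.2) satisfies*
$$E_n\big|(\widehat{MER}-MER)(T_o,X_o,V_o)\big|+E_n\big|(\hat\Gamma-\Gamma)(W_o,\bar P_o)\big|\overset{P}{\to}0.$$
*If every exposure is feasible at every degree, then for all $t,t'$,*
$$\sup_p\ E_n(P_o-p)_+\cdot E_n(p-P_o)_+\cdot E_n\big|(\widehat{MEE}-MEE)(t',t,X_o,p)\big|\overset{P}{\to}0.$$

The weights in the second display confine $p$ to the range of the scores.

**Theorem 5.2 (Root-$n$ Inference).** *Suppose also that Assumption 4.1 holds. There are $M<\infty$ and $\rho>0$, depending only on the model class, such that:*

*(i) $\sqrt n(\hat\theta-\theta)=O_P(1)$, and $\hat\Sigma-\Sigma_n\overset P\to0$ for a $\mathcal C_n$-measurable matrix $\Sigma_n$.*

*(ii) If $v'\Sigma_nv$ is bounded away from zero with probability tending to one, then $\sqrt n\,v'(\hat\theta-\theta)/(v'\hat\Sigma v)^{1/2}\overset d\to N(0,1)$.*

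*(iii) For every fixed $v$ and $\epsilon>0$, the interval $v'\hat\theta\pm z_{1-\alpha/2}\{\max(v'\hat\Sigma v,\epsilon)/n\}^{1/2}$ has asymptotic coverage at least $1-\alpha$.*

Both proofs are in Appendix A.3. Every MEE has the form $v'\theta$, so (iii) gives confidence intervals for MEEs that are valid under any equilibrium selection.

## 6 Conclusion

Equilibrium uniqueness is not needed to learn heterogeneous exposure effects from one sparse network. Under monotone selection and independent noise, outcomes identify both the causal responses and the game.

Some questions remain open. We give no rate for the nonparametric estimator and do not study its computation. The level $M$ comes from a compactness argument and is not explicit. Theorem 5.2 is not uniform as $\lambda$ or $\gamma_t$ approaches zero. We also do not know whether mean independence of the noise would suffice.

## Appendix A: Proofs and Auxiliary Results

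### A.1 Proofs for the Identification Results

Given a ball and a configuration $\mathbf d$, let $t_j$ be the exposure of $j\in N$. Let $I_t(s,p)$ be the integral of $e^{\mathrm is\mu_t(v)}$ over the interval between $a_t$ and $p$. The noiseless outcomes $Y_j^\circ=MER(T_j,X_j,V_j)$ have the transform
$$\begin{aligned}F_{\mathbf d}(s;u)&=E\big[1\{D_B=\mathbf d\}e^{\mathrm i\sum_{j\in N}s_jY_j^\circ}\mid U=u\big]\\&=e^{\mathrm i\sum_js_jm_{t_j}(x_j)}\,E\Big[\omega_{\mathbf d}\prod_{j\in N}I_{t_j}(s_j,P_j)\,\Big|\,u\Big].\end{aligned} \tag{A.1}$$
It is entire of exponential type and positive at $s=0$. We use regular conditional distributions and discard a null set of $u$.

Definition 3.1(ii) extends to Borel $h\ge0$. Thus any almost sure property of $(n_o,X_o,P_o)$ also holds at the neighbors.

**Lemma A.1.** *Let $h$ be bounded and Borel. If $E[\omega_{\mathbf d}h(P_o)\prod_{j\in N^\circ}I_{t_j}(s_j,P_j)\mid u]=0$ for all real $s$, then $h(P_o)=0$ almost surely given $u$.*

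*Proof.* Define $\sigma(\cdot)=E[\omega_{\mathbf d}h(P_o)1\{P_{N^\circ}\in\cdot\}\mid u]$. Let $\Pi_v$ be the orthant on which $p_j\ge v_j$ if $d_j=1$ and $p_j<v_j$ if $d_j=0$. By Fubini's theorem,
$$\int e^{\mathrm i\sum_js_j\mu_{t_j}(v_j)}\sigma(\Pi_v)\,dv=0\quad\text{for all }s.$$
Each $\mu_{t_j}$ is injective, so Fourier uniqueness gives $\sigma(\Pi_v)=0$ for almost every $v$. Left continuity extends this to all interior $v$, and hence $\sigma=0$. Given $u$, the score $P_o$ is a function of $P_{N^\circ}$. Since $\omega_{\mathbf d}>0$, the claim follows. ∎

**Proof of Theorem 3.1.**

*Step 1: The noise.* Let $\varphi_t$ be the characteristic function of $G_t$, and put $\rho_t=\varphi_t/\tilde\varphi_t$ near zero. Observational equivalence gives, for small real $s$,
$$\tilde F_{\mathbf d}(s;u)=F_{\mathbf d}(s;u)\prod_{j\in N}\rho_{t_j}(s_j). \tag{A.2}$$
Fix $t$, a ball $b$ of positive probability, and $\mathbf d$ with $t_o=t$. Setting $s_{N^\circ}=0$ shows that $\rho_t$ has a meromorphic extension to $\mathbb C$, which does not depend on $u$.

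Suppose it has a pole at $\zeta$. Continuing (A.2) in $s_o$ gives $F_{\mathbf d}(\zeta,s_{N^\circ};u)=0$ for small real $s_{N^\circ}$, hence for all $s_{N^\circ}$. Lemma A.1 yields $I_t(\zeta,P_o)=0$ almost surely on $\{B=b\}$. But $\partial_pI_t(\zeta,p)=\pm e^{\mathrm i\zeta\mu_t(p)}\ne0$, so $I_t(\zeta,\cdot)$ has finitely many zeros. This contradicts Definition 3.1(iii).

Thus $\rho_t$ has no poles, and by symmetry it has no zeros. Proposition A.1(a) gives $\rho_t(s)=e^{c_0+c_1s}$. Both noise laws have mass one and mean zero, so $\rho_t=1$. This covers every exposure that occurs in $N$. Therefore $\tilde F_{\mathbf d}=F_{\mathbf d}$, and $(U,D_B,Y_N^\circ)$ has the same law in both models. The zeros of $F_{\mathbf d}(\cdot,0;u)$ are isolated, so also $\tilde\varphi_t=\varphi_t$ on $\mathbb R$.

*Step 2: Direction and intercept.* Take $t$, $b$, $\mathbf d$ as above, with $t_1=1$. The case $t_1=0$ follows by reflecting $V_o$ and $P_o$.

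Let $p(u)$ be the essential supremum of $P_o$ given $u$. Given $u$ and $\mathbf d$, the support of $Y_o^\circ$ is the interval with endpoints $m_t(x_o)$ and $m_t(x_o)+\mu_t(p(u))$. If $\mu_t$ and $\tilde\mu_t$ have the same direction, it follows that $\tilde m_t=m_t$ on $\mathcal X_t$.

Suppose the directions differ. Then $\mu_t(p(u))=\tilde m_t(x_o)-m_t(x_o)$, so $p(u)$ is a function of $x_o$ alone. The event $\{V_o>v\}$ corresponds to $\{\tilde V_o<\tau(v)\}$, where $\tau$ is continuous and strictly decreasing, with $\tau(p(u))=0$.

Choose $v_1<v_2<p(u)$ with $\tau(v_1)\le1/K$. In the second model, $\{\tilde V_o<\tau(v_k)\}$ implies treatment and is independent of the scores and of the other nodes. Comparing the transforms of the neighbors' noiseless outcomes on these two events, Lemma A.1 gives
$$\frac{(P_o-v_1)_+}{\tau(v_1)}=\frac{(P_o-v_2)_+}{\tau(v_2)}\quad\text{almost surely given }u.$$
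Hence $P_o\notin(v_1,v_2]$. Letting $v_2\uparrow p(u)$ shows that $P_o$ has an atom at $p(u)$. Since $p(u)$ depends only on $x_o$, this contradicts Definition 3.1(iii).

*Step 3: The scale.* In this step and the next, condition on the event that all of $B\setminus N$ is treated. This replaces each local law by an equivalent one, and leaves $V_N$ independent and uniform.

If all of $N$ is also treated, every node in $N$ has exposure $t^*$. Write $\mu=\mu_{t^*}$, and let $p^+$ and $\tilde p^+$ be the essential suprema of $P_o$ and $\tilde P_o$. Every $P_j$, $j\in N$, is atomless and below $p^+$, and likewise in the second model. By Steps 1 and 2, $\chi=\tilde\mu^{-1}\circ\mu$ is an increasing homeomorphism from $[0,p^+]$ onto $[0,\tilde p^+]$. We show that it is the identity.

Put $P_j^\dagger=\chi^{-1}(\tilde P_j)$, $H(v;u)=\Pr(P_N\ge v\mid u)$, and $H^\dagger(v;u)=\Pr(P_N^\dagger\ge v\mid u)$. Equality of the laws of the noiseless outcomes on the all-treated event says that
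$$H(v;u)\prod_{j\in N}dv_j=H^\dagger(v;u)\prod_{j\in N}d\chi(v_j).$$
Integrating out $u$ and the neighbors gives $h(v)\,dv=h^\dagger(v)\,d\chi(v)$. Here $h$ and $h^\dagger$ are continuous, nonincreasing, and positive on $[0,p^+)$. Thus $\chi'=h/h^\dagger$, and $\log\chi'$ is continuous and locally of bounded variation. By left continuity,
$$H(v;u)=H^\dagger(v;u)\prod_{j\in N}\chi'(v_j)\quad\text{on }(0,p^+)^N. \tag{A.3}$$
Letting $v\downarrow0$ gives $\chi'(0)=1$.

Take the Jordan decomposition $\log\chi'(v)=A_1[0,v]-A_2[0,v]$, where $A_1$ and $A_2$ are mutually singular atomless measures on $[0,p^+)$. Introduce independent censoring variables $C_j,C_j^\dagger\in[0,p^+]$, with survival functions $e^{-A_1[0,v]}$ and $e^{-A_2[0,v]}$ for $v<p^+$. By (A.3),
$$\big(U,(P_j\wedge C_j)_{j\in N}\big)\overset d=\big(U,(P_j^\dagger\wedge C_j^\dagger)_{j\in N}\big). \tag{A.4}$$

Suppose $A_1+A_2\ne0$, and let $c<p^+$ be the smallest point of its support. Assume $c\in\operatorname{supp}A_1$; the other case is symmetric. Choose a Borel set $E_1\subset[0,p^+)$ that carries $A_1$ and is $A_2$-null, and put $E_0=[0,c]\cup E_1$.

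Almost surely no $C_j^\dagger$ lies in $E_0$. So if all the minima on the right of (A.4) lie in $E_0$, none is censored. By the best-response equation, the root coordinate is then a fixed function of $U$ and the other coordinates. By (A.4), the same implication holds on the left.

Now consider the event that $P_o>c$ and that $C_j\in E_1\cap(c,P_j)$ for every $j\in N$ with $P_j>c$. It has positive probability. On it, all the minima on the left lie in $E_0$, and the root coordinate is $C_o<p^+$. Hence $C_o$ equals a function of $(U,(P_j\wedge C_j)_{j\in N^\circ})$ on this event. That is impossible, because $C_o$ is independent of those variables and has no atom below $p^+$.

Therefore $\chi'\equiv1$. By (A.3), the conditioned laws of $(U,P_N)$ agree.

*Step 4: The other exposures.* Step 3 implies that the conditioned law of $V_o$ given $T_o=t$ is the same in both models, with support $\mathcal V_t$. The functions $\mu_t$ and $\tilde\mu_t$ transform this law into the same law. They are continuous and strictly monotone in the same direction, so they agree on $\mathcal V_t$.

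Finally, remove the conditioning. The kernels in (A.1) now agree on the supports of both local laws. The Fourier argument of Lemma A.1, applied to all coordinates in $N$, shows that $E[\omega_{\mathbf d}1\{P_N\in\cdot\}\mid u]$ is the same in both models. Summing over configurations of $B\setminus N$ identifies the law of $(U,P_N)$. Definition 3.1(i) and continuity then identify $\Gamma$. ∎

**Proof of Proposition 3.1.** Let $\Gamma(z,q)=\Lambda(2b\eta z+4\kappa(q-\tfrac12))$, with $b>0$ and $\kappa>1$. With $\sigma_i=2P_i-1$ and $\zeta_i=\eta Z_i$, a pair solves
$$\sigma_1=\tanh(b\zeta_1+\kappa\sigma_2),\qquad\sigma_2=\tanh(b\zeta_2+\kappa\sigma_1).$$
At $\zeta=0$ there are solutions $(0,0)$ and $\pm(s,s)$, where $s=\tanh(\kappa s)>0$. They are nondegenerate because $\kappa>1>\kappa(1-s^2)$, so they extend smoothly to small $\zeta$. Each branch has $\sigma_1=\sigma_2$ when $\zeta_1=\zeta_2$. Hence
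$$x=\Big(\frac{\sigma_1+\sigma_2}2,\ \sigma_1\sigma_2,\ \frac{\sigma_1-\sigma_2}{\zeta_1-\zeta_2}\Big)$$
extends continuously along each branch. The average of $x$ under the selection rule determines the law of $(D_1,D_2)$ given $\zeta$.

At $\zeta=0$, implicit differentiation gives the three points
$$\Big(0,0,\frac b{1+\kappa}\Big),\qquad\Big(\pm s,\ s^2,\ \frac{b(1-s^2)}{1+\kappa(1-s^2)}\Big).$$
They span a triangle in the plane
$$x_3=\frac b{1+\kappa}\Big(1-\frac{x_2}{1+\kappa(1-s^2)}\Big).$$
The quantity $\kappa(1-s^2)$ tends to $1$ as $\kappa\downarrow1$ and to $0$ as $\kappa\to\infty$. Choose $\kappa,\tilde\kappa$ at which it differs. Then choose $b,\tilde b$ so that the planes meet above $(0,x_2)$ for some $0<x_2<\min(s^2,\tilde s^2)$. The planes are distinct, and the relative interiors of the triangles intersect.

The system $\sum_kw_k(1,x^{k})=\sum_k\tilde w_k(1,\tilde x^{k})$, with sums over the three branches, therefore has rank four and a strictly positive solution. Projecting this solution onto the kernel of the perturbed system gives a positive solution that is continuous in small $\zeta$. Take $\eta$ small, normalize the weights, and let pairs select independently with these probabilities. ∎

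### A.2 Proofs for the Network Properties

**Proof of Lemma 2.1.** Fix $\mathbf X$ and a dyadic cube of side $h$. If $\mathbf z$ and $\mathbf z'$ admit equilibria $\mathbf p$ and $\mathbf p'$ in this cube, then
$$|z_i-z_i'|/K\le|p_i-p_i'|+K|\bar p_i-\bar p_i'|\le(1+K)h.$$
All such instrument vectors lie in a cube of side $K(1+K)h$. Hence $\mathbf P$ falls in the given cube with conditional probability at most $(K_1h)^n$. The bound extends to open sets, and then to Borel sets by outer regularity. ∎

**Proof of Lemma 5.1.** Each constraint (4.1) bounds the probability of an open set, so it defines a closed set. Thus $\mathcal A$ is compact.

Since $\delta(\eta)\to0$, the events $\{P_o=q\}$ and $\{\bar P_o=q'\}$ are null on $\mathcal A$ for all continuous $q,q'$. Lusin's theorem extends this to Borel $q,q'$. Every conditional atom is a conditional quantile of some rational order, and conditional quantiles are Borel. Definition 3.1(iii) follows.

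Next fix one constraint and condition on $\mathbf X$. Under Lebesgue measure on $[0,1]^n$, the event in (4.1) at node $i$ depends only on $p_{N_i}$ and has measure at most $4\Delta\eta$. If it occurs at more than $\delta(\eta)n$ nodes, a greedy choice finds at least $\delta(\eta)n/(\Delta^2+1)$ of them with disjoint neighborhoods. By Lemma 2.1 and a union bound over subsets, this has probability at most
$$(2K_1)^n(4\Delta\eta)^{\delta(\eta)n/(\Delta^2+1)}=2^{-n}.$$
By compactness of $\mathcal P$, finitely many constraints force membership in any given neighborhood of $\mathcal A$. This proves the first limit.

Given $\mathcal C_n$, the mean of $\hat\Phi_n$ is $\Phi(S,Q_n)$, and observations with disjoint balls are independent. Each ball meets a bounded number of others. Hence $E\,d(\hat\Phi_n,\Phi(S,Q_n))=O(n^{-1/2})$. ∎

### A.3 Proofs for the Asymptotic Results

**Proof of Theorem 5.1.** The map $\Phi$ is continuous on $\mathcal P$, because ties $V_j=P_j$ have probability zero. Lemma 5.1 and (4.2) give $d(\Phi(\hat S,\hat Q),\Phi(S,Q_n))\overset P\to0$.

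Consider any continuous function on $\mathcal P\times\mathcal P$ that vanishes on observationally equivalent pairs in $\mathcal A\times\mathcal A$. By compactness and Lemma 5.1, its value at $((\hat S,\hat Q),(S,Q_n))$ tends to zero in probability. Both losses in the theorem are such functions, by Theorem 3.1. ∎

From now on, Assumption 4.1 holds.

**Lemma A.2.** *For $(S,Q)\in\mathcal A$, the variables $1/(1-P_o)$, $Z_o$, $\bar P_o$ and the coordinates of $X_o$ are linearly independent.*

*Proof.* In any linear relation, eliminate $Z_o$ using $\operatorname{logit}P_o=W_o'\beta+\lambda\bar P_o$. A combination of $1/(1-P_o)$ and $\operatorname{logit}P_o$ then equals a function of $(X_o,\bar P_o)$. A nonzero combination is analytic and nonconstant, so it has countable level sets. Definition 3.1(iii) rules this out, and it also rules out a nonzero coefficient on $\bar P_o$. Assumption 4.1(iii) handles $X_o$. ∎

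Let $J_M(S,Q)$ be the Jacobian of the expected moments of level $M$ at the true parameter.

**Lemma A.3.** *Let $(S,Q)\in\mathcal A$. If $(\dot\theta,(\dot c_{t,u,l}))$ is an arbitrary sequence annihilated by $J_M(S,Q)$ for every $M$, then it is zero.*

*Proof. Step 1: The linearized equations.* Dots denote derivatives in the given direction. Put
$$\nu_t=\dot\gamma_t/\gamma_t,\qquad\ell_j(v)=(X_j'\dot\alpha_{t_j}+\dot\gamma_{t_j}v)/\gamma_{t_j}.$$
For $h\in\mathcal E$, the derivative of the bias $E[(\mathcal D_th)(R_j)\mid V_j=v,X_j,T_j=t]-h(v)$ has the form
$$-\ell_j(v)h'(v)+\Xi_th(v),\qquad \Xi_th(v)=E(\dot{\mathcal D}_th)(v+\varepsilon_t)-\nu_tE\big[\varepsilon_t(\mathcal D_th)'(v+\varepsilon_t)\big].$$
Here $\dot{\mathcal D}_t$ is defined like $\mathcal D_t$, with coefficients $\dot c_{t,u,l}-\dot u\,c_t^{(l+1)}(u)$. To see this, use $\dot R_j=-\ell_j(R_j)$, and note that moving $u$ creates no bias if $c_{t,u,l}$ follows $c_t^{(l)}(u)$. The operator $\Xi_t:\mathcal E\to\mathcal E$ commutes with differentiation and annihilates affine functions.

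Integrating with $h=F'$, the factor $F(P_j)-F(a_j)$ in (4.4) acquires the first-order bias
$$L_jF=\big[-\ell_jF'+\nu_{t_j}F+\Xi_{t_j}F\big]_{a_j}^{P_j}.$$
The function $\Psi=\psi r\pi$ vanishes on every face $p_j=a_j$, and $r(P)=0$. The hypothesis is therefore
$$E\Big[1\{B=b\}\,\omega_{\mathbf d}\Big(\psi\pi\dot r+\sum_{j\in N}L_j\Psi\Big)\Big]=0, \tag{A.5}$$
where $L_j$ acts on coordinate $j$ and the other coordinates are evaluated at $P$.

Fix $t$, a ball $b$ of positive probability, and $\mathbf d$ with $t_o=t$. Put $a=a_t$, $y=P_o-a$, and $w_\pi=1\{B=b\}\omega_{\mathbf d}\pi/(1-P_o)$. As a function of the root coordinate, $r=(p_o-P_o)/(1-P_o)$. Hence (A.5) becomes
$$E\big[w_\pi\{\mathsf C\psi(P_o)-y\,\ell_o(a)\psi'(a)\}\big]=E[k_\pi\psi(P_o)], \tag{A.6}$$
where
$$\mathsf C\psi(p)=[\Xi_t(v\psi)]_a^p-p\,[\Xi_t\psi]_a^p,\qquad k_\pi=w_\pi\ell_o(P_o)-1\{B=b\}\omega_{\mathbf d}\Big(\pi\dot r+\sum_{j\in N^\circ}L_j(r\pi)\Big).$$
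The variable $k_\pi$ is bounded and does not depend on $\psi$. By linearity, (A.6) holds for all $\psi\in\mathcal E$ with $\psi(a)=0$, and for all $\pi$ in the span $\mathcal G$ of the permitted polynomials.

Polynomials are uniformly dense, $\prod_{j\in N^\circ}(P_j-a_j)$ never vanishes, and $P_o$ is a function of $(W_o,P_{N^\circ})$. So for bounded $h$,
$$E[w_\pi h(W_o,P_N)]=0\ \text{ for all }\pi\in\mathcal G\quad\Longrightarrow\quad h=0\ \text{ a.s. on }\{B=b\}. \tag{A.7}$$

*Step 2: $\Xi_t$ annihilates polynomials.* On polynomials, $\Xi_t=\xi(\partial)$ for a formal power series $\xi$ with $\xi(0)=\xi'(0)=0$. Apply (A.6) to $\psi=(v-a)^k/k!$, multiply by $s^k$, and sum over $k\ge1$. As formal power series,
$$\xi'(s)\hat w_\pi(s)+\xi(s)E[w_\pi y]-sE[w_\pi y\ell_o(a)]=\hat k_\pi(s), \tag{A.8}$$
where $\hat w_\pi(s)=E[w_\pi(e^{sy}-1)]$ and $\hat k_\pi(s)=E[k_\pi(e^{sy}-1)]$.

Assume $y>0$; the other case is its reflection. Let $y^+$ be the essential supremum of $y$ on $\{B=b\}$. Let $\mathcal G_0$ be the subspace of $\mathcal G$ on which $E[w_\pi y]=E[w_\pi y\ell_o(a)]=0$. There (A.8) reads $\xi'\hat w_\pi=\hat k_\pi$.

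If $E[w_\pi h(y)]$ vanishes on $\mathcal G_0$, it is a linear combination of these two functionals. By (A.7), $h(y)/y$ is then a function of $X_o$ on $\{B=b\}$. Definition 3.1(iii) excludes this for $h(y)=e^{\zeta y}-1$ with $\zeta\in\mathbb C\setminus\{0\}$, and for $h(y)=1\{y>y_0\}$ with $y_0<y^+$. We conclude:

(a) For each $\zeta\ne0$, some $\pi\in\mathcal G_0$ has $\hat w_\pi(\zeta)\ne0$.

(b) For each $y_0<y^+$, some $\pi\in\mathcal G_0$ has both $Ew_\pi\ne0$ and $E[w_\pi1\{y>y_0\}]\ne0$.

By (a), the series $\xi'=\hat k_\pi/\hat w_\pi$ converges and extends to an entire function. It has exponential type by Proposition A.1(a). Take $\pi$ as in (b). Since $y\ge1/K$, we have $\hat w_\pi(s)\to-Ew_\pi$ uniformly as $\operatorname{Re}s\to-\infty$. Thus $\xi'$ is bounded on a left half-plane. By Proposition A.1(b), it is the Laplace transform of a compactly supported distribution $\sigma$.

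The measure with transform $\hat k_\pi$ is supported in $[0,y^+]$. The support of the measure with transform $\hat w_\pi$ contains $0$ and a point above $y_0$. Proposition A.1(c) gives $\operatorname{supp}\sigma\subset[0,y^+-y_0]$. Letting $y_0\uparrow y^+$ shows that $\xi'$ is a polynomial. It is bounded on a half-plane and vanishes at zero, so $\xi=0$.

*Step 3: $\Xi_t=0$.* Now (A.8) equates a multiple of $s$ with $\hat k_\pi(s)$, which is bounded on the imaginary axis. Both sides therefore vanish for every $\pi\in\mathcal G$. It follows that $\ell_o(a)=0$ on $\{B=b\}$ and that $E[k_\pi\mid P_o]=0$.

By (A.6) and (A.7), $\mathsf C\psi(P_o)=0$ on $\{B=b\}$. Since $P_o$ is atomless and $\mathsf C\psi$ is analytic, $\mathsf C\psi\equiv0$.

Take $\psi=F-F(a)$, where $F$ is a polynomial times $e^{uv}$ with $u\ne0$. The operator $\Xi_t$ preserves this class, because it commutes with differentiation. The polynomial part of $\mathsf C\psi(p)$ is thus $p\,(\Xi_tF)(a)-(\Xi_t(vF))(a)$, so $(\Xi_tF)(a)=0$. Applying this to every derivative of $F$ gives $\Xi_tF=0$.

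*Step 4: $\dot\theta=0$.* Steps 2 and 3 apply to every $t$ and every ball of positive probability at whose root $t$ is feasible. By Assumption 4.1(iii), $x'\dot\alpha_t+\dot\gamma_ta_t=0$ for all $x\in\mathcal X$. Hence $\ell_j(v)=\nu_{t_j}(v-a_j)$ and $L_j\Psi=-\nu_{t_j}(P_j-a_j)\psi\pi\,\partial_jr$. Taking $\psi=v-a_o$ in (A.5) and using (A.7) gives, on each such ball,
$$W_o'\dot\beta+\dot\lambda\bar P_o+\nu_{t_o}\frac{P_o-a_o}{P_o(1-P_o)}-\frac\lambda{n_o}\sum_{j\in N^\circ}\nu_{t_j}(P_j-a_j)=0. \tag{A.9}$$

For the all-treated configuration, this reads
$$W_o'\dot\beta+(\dot\lambda-\lambda\nu_{t^*})\bar P_o+\frac{\nu_{t^*}}{1-P_o}=0.$$
Lemma A.2 gives $\dot\beta=0$ and $\dot\lambda=0$.

For any configuration, the function multiplying $\nu_{t_o}$ in (A.9) is strictly monotone in $P_o$. Definition 3.1(iii) then forces $\nu_{t_o}=0$. Thus $\dot\gamma_t=0$ and $\dot\alpha_t=0$ for all $t$.

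Finally, averaging over $\varepsilon_t$ is invertible on $\mathcal E$. So $\Xi_t=0$ gives $\dot{\mathcal D}_t=0$, and hence $\dot c=0$. ∎

Each new level brings new nuisance parameters, so Lemma A.3 does not yet give a finite system of full rank. The next lemma does.

**Lemma A.4.** *There is a finite $M$ such that $J_M$ has full column rank throughout $\mathcal A$.*

*Proof.* Fix $(S,Q)\in\mathcal A$, and for each $t$ fix $b,\mathbf d$ as above. By (A.7), atomlessness, and $\dim\mathcal E_1<\infty$, there is $M_0\ge2$ with the following separation property: if $h\in\mathcal E_1$ and $E[w_\pi h(P_o)]=0$ for all $\pi$ of level $M_0$, then $h=0$.

We claim that restriction from $\ker J_{M+1}$ to $\ker J_M$ is injective for $M\ge M_0$. Take an element of $\ker J_{M+1}$ whose level-$M$ coordinates vanish. Then $\dot\theta=0$, and each $L_j$ annihilates $\mathcal E_M$. Viewed as a function of its upper limit, $L_jF$ lies in $\mathcal E_1$ for all $F\in\mathcal E_{M+1}$.

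For $\pi$ of level $M_0$, we then have $k_\pi=0$. For $\psi\in\mathcal E_M$ with $\psi(a)=0$, we have $\mathsf C\psi=L_o(v\psi)\in\mathcal E_1$. By (A.6) and separation, $L_o(v\psi)=0$. These functions $v\psi$, together with $\mathcal E_M$, span $\mathcal E_{M+1}$. Hence the remaining coordinates vanish too, which proves the claim.

The dimensions of the kernels are therefore eventually constant, and the restrictions are eventually bijective. For large $M_1$, every element of $\ker J_{M_1}$ extends to all levels and is zero by Lemma A.3.

Separation at level $M_0$ and full rank at level $M_1$ are open conditions on $(S,Q)$, because the relevant expectations are continuous. By the claim, they imply full rank at every level above $M_1$. A finite cover of $\mathcal A$ completes the proof. ∎

**Proof of Theorem 5.2.** Take $M$ from Lemma A.4, and let $\vartheta_0$ be the true parameter. Theorem 3.1, Lemma A.2, and Assumption 4.1(iii) identify $\theta$ and every $G_t$ on $\mathcal A$. By Assumption 4.1(ii), $\vartheta_0$ is continuous in $S$. The proof of Theorem 5.1 therefore gives $\check\vartheta-\vartheta_0\overset P\to0$.

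Put $J_n=J_M(S,Q_n)$. By Lemmas 5.1 and A.4 and compactness, its smallest singular value exceeds a constant $\sigma_0>0$ with probability tending to one.

On a fixed neighborhood of $\vartheta_0$, the function $g_i$ and its first two derivatives are bounded by $C\exp(C\sum_{j\in N_i}|Y_j|)$. This envelope has uniformly bounded conditional moments of every order. Given $\mathcal C_n$, the $g_i$ have a dependency graph of bounded degree, and each $g_i(\vartheta_0)$ has mean zero. Chebyshev's inequality gives
$$\bar g_n(\vartheta_0)=O_P(n^{-1/2}),\qquad\nabla\bar g_n(\vartheta_0)-J_n\overset P\to0.$$
It also bounds the second derivatives of $\bar g_n$ by a constant, with probability tending to one.

For a small fixed $\rho$, with probability tending to one,
$$\|\bar g_n(\vartheta)-\bar g_n(\vartheta_0)\|\ge\tfrac12\sigma_0\|\vartheta-\vartheta_0\|\quad\text{whenever }\|\vartheta-\vartheta_0\|\le2\rho,$$
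and $\vartheta_0$ is feasible in (4.5). Hence $\hat\vartheta-\vartheta_0=O_P(n^{-1/2})$, and $\hat\vartheta$ is interior. Its first-order condition yields
$$\sqrt n(\hat\vartheta-\vartheta_0)=-J_n^+\sqrt n\,\bar g_n(\vartheta_0)+o_P(1).$$

Let $\Omega_n=\operatorname{Var}(\sqrt n\,\bar g_n(\vartheta_0)\mid\mathcal C_n)$, and let $\Sigma_n$ be the $\theta$-block of $J_n^+\Omega_nJ_n^{+\prime}$. Evaluated at $\vartheta_0$, the matrix $\hat\Omega$ is conditionally unbiased for $\Omega_n$, with variance $O(1/n)$. The envelope shows that replacing $\vartheta_0$ by $\hat\vartheta$ changes it by $o_P(1)$. This proves (i).

Part (ii) follows from Proposition A.1(d), applied given $\mathcal C_n$. For (iii), apply the same result on $\{v'\Sigma_nv\ge\epsilon'\}$. On the complement, Chebyshev's inequality bounds the conditional noncoverage probability by $4\epsilon'/(z_{1-\alpha/2}^2\epsilon)+o_P(1)$. Choose $\epsilon'$ so that the first term is below $\alpha$. ∎

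### A.4 Auxiliary Propositions

**Proposition A.1.** *The following results are classical.*

*(a) (Lindelöf, Hadamard; see Boas, 1954.) If a quotient of entire functions of exponential type is entire, it has exponential type. If it also has no zeros, it equals $e^{c_0+c_1s}$.*

*(b) (Boas, 1954, Chapter 6; Hörmander, 1990, Theorem 7.3.1.) An entire function of exponential type that is bounded on a vertical line equals $\langle\sigma,e^{s\,\cdot}\rangle$ for a compactly supported distribution $\sigma$ on $\mathbb R$.*

*(c) (Hörmander, 1990, Theorem 4.3.3.) For nonzero compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.*

*(d) (Ross, 2011, Section 3.) Suppose $n$ centered random variables have bounded fourth moments and a dependency graph of bounded degree, and that their sum has variance at least $cn$ for a fixed $c>0$. Then the standardized sum is within $O(n^{-1/2})$ of $N(0,1)$ in Wasserstein distance.*
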